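# Hardness and Slow Rates for Maximum Entropy Exploration with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiapkin et al. (2023) study two exploration objectives, the trajectory entropy and the visitation entropy. Each is the logarithmic loss of a forecaster who predicts the agent's state-action pairs. The first forecaster sees the whole past, and the second sees none of it. We ask what happens when the forecaster sees the past with a delay of $k$ steps. The resulting *delayed entropy* is concave, and it increases from the first objective to the second as $k$ goes from $1$ to the horizon $H$. At both ends a Markovian policy is optimal and planning takes polynomial time. We show that both properties fail in between. For $2\le k\le H-H^{\gamma}$, with any fixed $\gamma\in(0,1)$, approximating the maximum in a known, fully observed, tabular MDP is PSPACE-complete. With $S$ states and $A$ actions, near-optimal policies can require $2^{\Omega(\sqrt S)}$ memory states. The fast rate $1/\varepsilon$ is also lost: for every $2\le k<H$, learning takes $\Omega((H/k)^2SA/\varepsilon^2)$ episodes, and the exponent of $\varepsilon$ is tight.

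## 1 Introduction

An agent that receives no rewards can still try to make its behavior as varied as possible. Maximum entropy exploration (Hazan et al., 2019) measures this variety by an entropy. Tiapkin et al. (2023) consider two versions in an episodic Markov decision process (MDP). Maximum trajectory entropy exploration (MTEE) uses the entropy of the whole path. Maximum visitation entropy exploration (MVEE) uses the sum of the entropies of its marginals. Following Grünwald & Dawid (2002) and Eysenbach & Levine (2019), they associate a prediction game with each.

The two games are special cases of one game. A forecaster predicts the state-action pair of step $h$ after seeing the trajectory up to step $h-k$. Delay $k=1$ gives MTEE, and delay $k=H$ gives MVEE. An intermediate delay asks the agent to be unpredictable on a given time scale, as a patrol or an evader must be when its opponent needs $k$ steps to react. This suggests a question that, to our knowledge, has not been studied:

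> *Is maximum entropy exploration as easy at intermediate delays as it is at the two ends?*

One might expect so. The objective is concave in the trajectory law, and the agent observes everything. Moreover, a constant delay in an MDP can usually be removed by adding the last few steps to the state. We show that the answer is no, already for $k=2$.

**Planning.** Games with an information lag go back to the aiming and evasion problem of Isaacs (1955) and to Scarf & Shapley (1957). The hardness results closest to ours have other causes. Papadimitriou & Tsitsiklis (1987) prove PSPACE-hardness when the *agent* observes only part of the state, a setting in which Savas et al. (2021) study entropy maximization. Mutti et al. (2022) prove NP-hardness for the entropy of the visit counts of a single episode, an objective that itself keeps $S$ counters. We prove PSPACE-completeness with full observation, two actions and delay two.

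**Memory.** Consider the walk on four states that must change state at every step. The symmetric 1-dependent 4-coloring of Holroyd & Liggett (2016) is a policy for this walk. With delay three, it attains the largest possible entropy, $\log 12$, at every step $h\ge3$. By a theorem of Schramm in the same paper, no finitely dependent coloring is a hidden Markov process, which suggests that delay calls for memory. We prove an exponential lower bound on the memory of all near-optimal policies in a suitable MDP.

**Sample complexity.** Tiapkin et al. (2023) obtain the rate $\widetilde O(\mathrm{poly}(S,A,H)/\varepsilon)$ for MTEE. For MVEE they prove a bound with leading term $\widetilde O(H^2SA/\varepsilon^2)$ and conjecture that $1/\varepsilon$ is achievable. We show that $H^2SA/\varepsilon^2$ is a *lower* bound for every fixed delay $k\ge2$.

Our results are as follows.

- Approximating the maximum delayed entropy is PSPACE-complete for $2\le k\le H-H^\gamma$. For fixed $k$, even an additive error of $H^{1-\gamma}$ is PSPACE-hard to achieve (Theorem 3.2).
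- For fixed $k\ge 2$, a loss of at most $\beta$ per step can require $\Omega(\beta^{-1/3})$ bits of memory. It is always achievable with $O(\beta^{-1}\log^2(SA))$ bits, in quasi-polynomial time for fixed $\beta$ (Theorems 4.1 and 4.2).
- For every $2\le k<H$, the sample complexity is of order $1/\varepsilon^2$, up to logarithms and polynomial factors in $S,A,H$ (Theorem 5.1).

| Delay | Memory | Planning | Episodes, as a function of $\varepsilon$ |
|---|---|---|---|
| $k=1$ (MTEE) | none | polynomial | $\widetilde O(1/\varepsilon)$ |
| **fixed $k\ge2$ (this paper)** | $2^{\Omega(\sqrt S)}$ states | PSPACE-complete | $\widetilde\Theta(1/\varepsilon^2)$ |
| $k=H$ (MVEE) | none | polynomial | $\widetilde O(1/\varepsilon^2)$, conjectured $1/\varepsilon$ |

*Table 1. Worst-case costs. The rates in the first and last rows are from Tiapkin et al. (2023).*

## 2 Setting

An MDP has $S\ge2$ states, $A\ge2$ actions, horizon $H$, step-dependent transitions $p_h$ and a fixed initial state $s_1$. We write $X_h=(s_h,a_h)$ and $X_{\le t}=(X_1,\dots,X_t)$, which is empty for $t\le0$. Shannon entropy, in nats, is denoted by $\mathcal H$.

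**Policies.** A policy $\pi$ may use the history and private randomness. Its trajectory law is $q^\pi$, and the law of $X_h$ is $d^\pi_h$. Every such trajectory law is also produced by kernels $\pi_h(a\mid X_{\le h-1},s_h)$.

**Memory.** A policy has $K$ *memory states* if it maintains a variable $Z_h\in[K]$ and draws $(a_h,Z_{h+1})$ from a law that depends only on $(h,s_h,Z_h)$. The initial value $Z_1$ may be random. Markovian policies have $K=1$.

**Inputs.** In computational statements, the transition tables of all steps are listed as rational numbers, and $1/\varepsilon$ is written in unary.

## 3 Delayed Entropy

**Delayed entropy.** For $1\le k\le H$, define
$$
\mathcal H_k(\pi)=\sum_{h=1}^H\mathcal H(X_h\mid X_{\le h-k}),\qquad \mathcal H_k^\star=\max_\pi\mathcal H_k(\pi).
$$
The chain rule and the fact that conditioning reduces entropy give
$$
\mathcal H(q^\pi)=\mathcal H_1(\pi)\le\mathcal H_2(\pi)\le\dots\le\mathcal H_H(\pi)=\sum_h\mathcal H(d_h^\pi).
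$$
The *gap* of $\pi$ is $\mathcal H_k^\star-\mathcal H_k(\pi)$. A policy is $\varepsilon$-optimal if its gap is at most $\varepsilon$.

**Prediction game.** A forecaster $f$ is a family of distributions $f_h(\cdot\mid X_{\le h-k})$ on state-action pairs. Its loss is
$$
L(\pi,f)=\mathbb E_\pi\sum_h\log\frac1{f_h(X_h\mid X_{\le h-k})}.
$$
Then $\mathcal H_k(\pi)=\min_fL(\pi,f)$, so $\mathcal H_k$ is concave in $q^\pi$.

**Definition 3.1.** An algorithm plays episodes in an unknown MDP, stops after a random number $\tau$ of them, and returns a policy. It is $(\varepsilon,\delta)$-PAC for delay $k$ if, in every MDP, this policy is $\varepsilon$-optimal with probability at least $1-\delta$.

### 3.1 Complexity of Planning

For $k=1$, planning amounts to solving regularized Bellman equations. For $k=H$, it is a concave program in $HSA$ variables.

**Theorem 3.2.** *Fix $\gamma\in(0,1)$.*

1. *For every delay, $\mathcal H_k^\star$ can be approximated within $\varepsilon$ in polynomial space. The action probabilities of an $\varepsilon$-optimal policy can also be computed in polynomial space.*
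2. *Let $k=k(H)$ be computable in polynomial time, with $2\le k(H)\le H-H^\gamma$ for all large $H$. Approximating $\mathcal H_k^\star$ within $\varepsilon$ is PSPACE-hard, even for $A=2$.*
3. *For each fixed $k\ge2$, approximating $\mathcal H_k^\star$ within $H^{1-\gamma}$ is PSPACE-hard, even for $A=2$.*

Parts 2 and 3 are proved in Appendix A, and part 1 in Appendix B. Some upper restriction on $k$ is needed in part 2. If $H-k$ is bounded, appending the first $H-k$ pairs to the state gives a concave program of polynomial size.

**Remark 3.3** (Acting is also hard). Suppose a randomized polynomial-time algorithm maps the MDP, $\varepsilon$ and the history to an action, and that the resulting policy is $\varepsilon$-optimal. We can then sample prefixes $X_{\le h-k}$, run polynomially many continuations of each, and average the entropies of the empirical laws of $X_h$. This estimates $\mathcal H_k^\star$ within $2\varepsilon$. For the delays of part 2, such an algorithm would therefore imply PSPACE = BPP.

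The construction also applies to games with an information lag and ordinary payoffs.

**Corollary 3.4.** *Consider the zero-sum game in which an agent controls an MDP and, at each step $h$, an opponent who knows $X_{\le h-2}$ secretly picks $b$ from a given list and receives $r_h(X_h,b)\in[-1,1]$. Approximating its value within $\varepsilon$ is PSPACE-hard.*

If the opponent knows $X_{\le h-1}$ instead, backward induction and linear programming solve this game in polynomial time.

### 3.2 Proof Sketch

As in Condon et al. (1997), the inapproximability gap comes from an interactive proof. We write the protocol of Shamir (1992) and Shen (1992) as linear equations between coin tosses and decisions. The main task is to make an entropy maximizer remember all these variables, although the state of the MDP cannot hold them.

The MDP is a corridor, called the *spine*, along which fair signs are drawn and then forgotten by the state. At each step the trajectory may enter a side branch, where the agent is asked for the value of one variable. At most one branch is entered per episode, so answers from different branches never meet on a trajectory.

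The delayed forecaster compares them nonetheless. Having seen the spine up to step $t$, it does not know whether the question will come at time $t$ or at time $t+1$. We route these two branches to a common state, whose action has maximal entropy only if the two hypothetical answers agree. Chaining the comparisons forces each variable to keep its value until the end, where the equations are tested in the same way.

A truthful answer is predictable, so it would normally cost entropy. We therefore arrange for the correct answer to be the variable multiplied by all the signs drawn so far. The last sign hides the answer while the branch is running. By the time that sign reaches the forecaster, the branch has merged with another that cancels its bias.

## 4 Memory and Approximate Planning

**Theorem 4.1.** *For all $k\ge2$ and $n,R\ge1$, there is an MDP with $A=2$, $S=O(n^2)$ and $H=R(2n+k+1)$ in which every policy with fewer than $2^{n/2}$ memory states has gap at least $R/(125(2n+1))^2$.*

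Thus adding the last $O(k)$ steps to the state does not suffice, even for $k=2$. A longer window does suffice if a fixed loss per step is acceptable.

**Theorem 4.2.** *Let $\beta\in(0,1)$ and $m=\lceil2k\log(S)/\beta\rceil$. A policy with gap at most $\beta H$ and at most $(SA)^m$ memory states can be computed in time polynomial in the input length, $1/\beta$ and $(SA)^m$.*

For fixed delay, an error of $\beta H$ is therefore achievable in quasi-polynomial time for every fixed $\beta$, while an error of $H^{1-\gamma}$ is PSPACE-hard for every fixed $\gamma$. Both theorems are proved in Appendix B.

## 5 Slow Rates for Delayed Entropy

**Theorem 5.1.**

1. *Let $2\le k<H$, $S\ge3$, $A$ even and $R=\lfloor H/(k+1)\rfloor$. If $\varepsilon\le R/160$ and $\delta\le1/8$, every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb E[\tau]\ge c\,R^2SA/\varepsilon^2$$
*in some MDP, where $c>0$ is an absolute constant.*
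2. *For every $k$ and $\varepsilon\le1$, some $(\varepsilon,\delta)$-PAC algorithm uses $\widetilde O(\mathrm{poly}(S,A,H)/\varepsilon^2)$ episodes.*

**Proof idea.** The fast rate for MTEE comes from the curvature of the action entropy, which makes a small error in the model cost only its square. With a delay, the agent can choose its action as a deterministic function of a recent coin that the forecaster has not seen. The action still looks uniform, so the choice of this function costs no action entropy. The agent then faces an unregularized bandit problem. Appendix C gives the proof.

## 6 Conclusion

Trajectory entropy and visitation entropy are the two ends of one family of concave objectives. Markovian optimal policies, efficient planning and fast rates all fail inside this family. Two quantitative questions remain open.

**Optimal memory.** For fixed delay, our bounds on the number of bits needed for a loss of $\beta$ per step are $\beta^{-1/3}$ and $\beta^{-1}$, up to logarithms. We do not know the exact exponent.

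**Optimal rates.** Theorem 5.1 determines the exponent of $\varepsilon$, but its two bounds do not match in $S$, $A$ and $H$.

# Appendix

## A Proofs for Hardness

### A.1 From the Interactive Proof to Linear Equations

A *system* consists of a matrix $B\in\mathbb Z^{m\times n}$, written in unary, and a set $C\subseteq[n]$ of *coin* indices. A *play* is a random vector $x\in[-1,1]^n$ such that, for each $i\in C$, $x_i$ is a uniform sign independent of $(x_1,\dots,x_{i-1})$.

The system is *solvable* if it has a play with $Bx=0$ in which each $x_i$ with $i\notin C$ is a sign determined by the earlier coins. It is *far* if every play satisfies $\mathbb E\|Bx\|_1\ge1$.

**Lemma A.1.** *From a quantified Boolean formula one can build, in polynomial time, a system that is solvable if the formula is true and far if it is false.*

*Proof.* We take the flow relaxation of the Shamir–Shen protocol.

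**The protocol.** We may assume that the quantifier-free part is a CNF in which each variable occurs at most three times. To achieve this, replace repeated occurrences by copies, quantify the copies existentially in the innermost position, and tie them to the original by a cycle of implications. The arithmetization
$$P=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big)$$
then has degree at most three in each variable.

The protocol of Shen (1992) has a polynomial number $N$ of rounds. We use a field whose order is a power of two between $6N$ and $12N$. The verifier holds a claim $v$, initially $1$, and field values $r_i$ for the variables. Each round concerns an index $i$ fixed in advance. The prover sends a univariate polynomial $g$ of degree at most three. Depending on the round, the verifier checks that $v$ equals
$$g(0)g(1),\qquad 1-(1-g(0))(1-g(1)),\qquad\text{or}\qquad(1-r_i)g(0)+r_ig(1).$$
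It then publicly draws a new uniform $r_i$ and sets $v=g(r_i)$. At the end it checks that $v=P(r)$. If the formula is true, a deterministic prover always passes. If it is false, every prover passes with probability at most $3N/(6N)=1/2$.

**A path game.** Apart from the $r_i$, the verifier stores a bounded number of field elements. Each bit of an $r_i$ is a past coin whose position is fixed in advance. Taking the verifier's configurations as vertices, we obtain in polynomial time a layered multigraph with one source, edge layers $E_1,\dots,E_L$, labels $\lambda(e)=\pm1$ and indices $j(t)\le t$.

The protocol becomes the following game. In round $t$ a fair sign $\xi_t$ is shown, and the prover must extend a path from the source by an edge of $E_t$ labeled $\xi_{j(t)}$. It wins by completing all $L$ rounds. A step that reads no coin has parallel edges with both labels, and a failed check has no outgoing edge. Signs that are never read only give the prover independent randomness.

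**The system.** The variables are, in order, a coin $x_0$ and then, for $t=1,\dots,L$, a coin $x_t$ followed by variables $x_e$ for $e\in E_t$. Put $\xi_t=x_0x_t$ and $\varphi_e=(1+x_0x_e)/2\in[0,1]$. Let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the sums of $\varphi$ over the edges entering and leaving $u$, with $\mathrm{in}(\text{source})=1$. For every round $t$ and every vertex $u$ before the last layer, impose
$$
\mathrm{out}(u)=\mathrm{in}(u),\qquad\sum_{e\in E_t}\varphi_e=1,\qquad\sum_{e\in E_t}\lambda(e)\varphi_e=\xi_{j(t)}.\tag{1}
$$
Multiplying by $2x_0$ gives homogeneous integer equations $Bx=0$. The absolute residuals of (1) sum to $\|Bx\|_1/2$. If the formula is true, the indicators of the edges used by the winning prover show that the system is solvable.

Conversely, take any play. A prover can simulate it online, setting $x_t=x_0\xi_t$ and drawing the other variables from their conditional laws. At vertex $u$, let it take the outgoing edge $e$ with probability $\varphi_e/\max(\mathrm{in}(u),\mathrm{out}(u))$, and resign otherwise.

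Condition on the play and ignore the labels. By induction, $u$ is reached with probability at most $\mathrm{in}(u)$, and $e$ is used with probability at most $\varphi_e$. The prover thus resigns at $u$ with probability at most $|\mathrm{in}(u)-\mathrm{out}(u)|$. It uses a wrong label in round $t$ with probability at most
$$
\tfrac12\sum_{e\in E_t}\big(1-\lambda(e)\xi_{j(t)}\big)\varphi_e\le\Big|\sum_{e\in E_t}\varphi_e-1\Big|+\Big|\sum_{e\in E_t}\lambda(e)\varphi_e-\xi_{j(t)}\Big|.
$$
So it loses with probability at most $\mathbb E\|Bx\|_1/2$. For a false formula it loses with probability at least $1/2$, and the system is far. ∎

### A.2 The MDP

Fix a system and a delay $k\ge2$. Set
$$
T=2n+1,\qquad\sigma=1-\frac1T,\qquad\eta=\frac1{3nT},\qquad\frac1\alpha=3+\max_i\sum_l|B_{li}|,
$$
and take any $H\ge T+k$. Variable $i$ is *born* at time $b_i=2i+1$. The actions are $\pm1$. The states are:

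- two *spine* states, labeled by a sign, and an absorbing sink;
- the *shared* states $\mathsf Q(i,\pm1)$, $\mathsf R(i,\pm1)$, $\mathsf D(i,\pm1)$ for $i\in[n]$, and $\mathsf E(l,\pm1)$ for $l\in[m]$;
- *private* states, each belonging to one of the branches below.

Write $c_t$ for the label of the spine state at step $t$. The episode starts on the spine with $c_1=1$. Throughout, unassigned probability goes to the sink.

From the spine at step $t\le T$, whatever the action, the trajectory moves to each spine state with probability $\sigma/2$ if $t<T$. It may also enter one of the following branches.

**Write branch $(t,i,j)$**, for $b_i\le t$ and $j=\pm1$, is entered with probability $\eta$. At step $t+1$ the trajectory is in a private state, where the agent plays an action $a$ called the *answer*. At steps $t+2,\dots,t+k-1$ it is in a private state that stores $a$. At step $t+k$ it arrives as follows.

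| State | Probability | Condition |
|---|---|---|
| $\mathsf D(i,a)$ | $\alpha$ | $t>b_i$ or $i\in C$ |
| $\mathsf Q(i,j)$ | $\sigma\alpha$ | $t<T$ |
| $\mathsf R(i,-ja)$ | $\sigma\alpha$ | $t<T$ |
| $\mathsf E(l,\mathrm{sign}(B_{li})\,a)$ | $\alpha\lvert B_{li}\rvert$ | $t=T$ and $B_{li}\ne0$ |

**Read branch $(t,i,c_t)$**, for $b_i<t$, is entered with probability $2\alpha\eta$. The trajectory waits in a private state and arrives at $\mathsf Q(i,c_t)$ at step $t+k-1$.

**Coin branch $(t,i,c_t)$**, for $i\in C$ and $t=b_i$, is entered with probability $2\alpha\eta$. The trajectory waits in a private state and arrives at $\mathsf D(i,-c_t)$ at step $t+k$.

For $k=2$, a write branch has no storing steps and a read branch has no waiting steps.

From the shared states, action $a$ leads from $\mathsf Q(i,j)$ to $\mathsf D(i,-a)$. The state $\mathsf R(i,\nu)$ leads to $\mathsf D(i,\nu)$, and the states $\mathsf D$ and $\mathsf E$ lead to the sink.

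The probabilities are valid by the choice of $\alpha$ and because $\sigma+n(2\eta+2\alpha\eta)\le1$. There are $O(n^2+m)$ states.

### A.3 The Entropy Deficit

Define the *mark* $M_h$ of $X_h$ to be:

- the action, in the first state of a write branch and in $\mathsf Q(i,j)$;
- the stored answer, in the storing states of a write branch;
- the second argument of the state, in $\mathsf R$, $\mathsf D$ and $\mathsf E$;
- zero, elsewhere.

The *shape* $Y_h$ is the state $s_h$, with the mark erased in the second and third cases. We write $\mathsf R(i)$, $\mathsf D(i)$ and $\mathsf E(l)$ for the shapes of the third case. The *fiber* of a shape is the set of two or four state-action pairs that have this shape. Define
$$
I_h(y)=\mathbb E\big[M_h\mathbf 1\{Y_h=y\}\mid X_{\le h-k}\big],\qquad J(\pi)=\sum_h\sum_{y\text{ shared}}\mathbb E|I_h(y)|.
$$

**Lemma A.2.** *We have $\mathcal H_k(\pi)=U-\Delta(\pi)$, where $U$ does not depend on $\pi$ and can be approximated in polynomial time, and $\Delta(\pi)\ge J(\pi)^2/4$. Moreover, $\Delta(\pi)=0$ if $I_h(y)=0$ for all steps and shapes and every action that is not a mark is a fresh uniform sign.*

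*Proof.* By construction, the law of $Y_{h+1}$ given the whole past depends only on $h$ and $Y_h$. Hence $(Y_h)$ is the same Markov chain under every policy, and
$$
\mathcal H(X_h\mid X_{\le h-k})=\mathcal H(Y_h\mid Y_{h-k})+\mathcal H(X_h\mid Y_h,X_{\le h-k}),
$$
where conditioning on $Y_{h-k}$ is void for $h\le k$. Put
$$U=\sum_h\Big(\mathcal H(Y_h\mid Y_{h-k})+\mathbb E\log|\mathrm{fiber}(Y_h)|\Big).$$
This is computed from products of the transition matrices of $(Y_h)$. The remainder $\Delta$ is the sum over $h$ of the expected KL divergence from the law of $X_h$ given $(Y_h,X_{\le h-k})$ to the uniform law on the fiber. This gives the last claim.

Let $\mu_h=\mathbb E[M_h\mid Y_h,X_{\le h-k}]$. Pinsker's inequality gives $\sum_h\mathbb E\mu_h^2\le2\Delta$. A trajectory visits at most two shared states, so by Cauchy–Schwarz,
$$J=\sum_h\mathbb E\big[\mathbf 1\{Y_h\text{ shared}\}\,|\mu_h|\big]\le\sqrt2\sqrt{2\Delta}.\qquad∎$$

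### A.4 Completeness and Soundness

Fix a policy. For $c=(c_1,\dots,c_t)$, let $\Omega_c$ be the event that the first $t$ states are the spine states with these labels. Define the following functions of $c$.

- $z^j_{t,i}$ is the mean answer, given $\Omega_c$ and entry into write branch $(t,i,j)$. Put $z_{t,i}=(z^+_{t,i}+z^-_{t,i})/2$.
- $w^j_{t,i}$ is the mean action at $\mathsf Q(i,j)$, given $\Omega_c$ and arrival there through that write branch.
- For $t>b_i$, $y_{t,i}$ is the mean action at $\mathsf Q(i,c_t)$, given $\Omega_c$ and entry into read branch $(t,i,c_t)$. For $i\in C$, put $y_{b_i,i}=c_{b_i}$.

Given $\Omega_c$, a shared state can be occupied at step $t+k$ only through a branch of time $t$ or a read branch of time $t+1$. Read branch $(t+1,i,j)$ has conditional probability $(\sigma/2)\cdot2\alpha\eta=\sigma\alpha\eta$. The values of $\mathbb E[M_{t+k}\mathbf 1\{Y_{t+k}=y\}\mid\Omega_c]$ are therefore given by the following table, in which $b_i\le t$. Other shared shapes cannot be reached at this step.

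| Shape $y$ | Value | Residual | Condition |
|---|---|---|---|
| $\mathsf D(i)$ | $\alpha\eta\,D_{t,i}$ | $D_{t,i}=2z_{t,i}-2y_{t,i}$ | $t>b_i$ or $i\in C$ |
| $\mathsf R(i)$ | $\sigma\alpha\eta\,R_{t,i}$ | $R_{t,i}=z^-_{t,i}-z^+_{t,i}$ | $t<T$ |
| $\mathsf Q(i,j)$ | $\sigma\alpha\eta\,Q^j_{t,i}$ | $Q^j_{t,i}=w^j_{t,i}+y_{t+1,i}(c,j)$ | $t<T$ |
| $\mathsf E(l)$ | $\alpha\eta\,E_l$ | $E_l=2\sum_iB_{li}z_{T,i}$ | $t=T$ |

We need one more identity. Let $t<T$, and condition on $\Omega_c$ and on entry into write branch $(t,i,j)$. This event is determined by $X_{\le t+1}$. At step $t+k+1$ the trajectory can reach $\mathsf D(i)$ through $\mathsf Q$ or through $\mathsf R$. The conditional mean of $M_{t+k+1}\mathbf 1\{Y_{t+k+1}=\mathsf D(i)\}$ is
$$
\sigma\alpha F^j_{t,i},\qquad\text{with residual}\quad F^j_{t,i}=-w^j_{t,i}-jz^j_{t,i}.\tag{2}
$$

Let $\|\cdot\|$ denote the $L^1$ norm when $c_2,\dots,c_T$ are independent uniform signs. Put $\chi_t=c_1\cdots c_t$. Then $\chi_2,\dots,\chi_T$ are also independent uniform signs.

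**Lemma A.3.** *If the system is solvable, some policy has $\Delta=0$.*

*Proof.* Take the solving play with coins $x_i=\chi_{2i}$ for $i\in C$. Each $x_i$ is then a sign determined by $c_1,\dots,c_{b_i-1}$. Use the following policy.

- In write branch $(t,i,j)$, answer $a=\chi_tx_i$. If the branch reaches $\mathsf Q$, play $-ja$ there.
- In a read branch of time $t$ and variable $i$, play $\chi_tx_i$ at $\mathsf Q$.
- Everywhere else, play a fresh uniform sign.

We check that $I_h(y)=0$ for every shape $y$. Put $t=h-k$.

*Case 1: $t\le0$, or $X_t$ is on the spine.* A marked private state at step $h$ belongs to a write branch of some time $t'\ge\max(t+1,3)$. Its mark is $c_{t'}\chi_{t'-1}x_i$, where $\chi_{t'-1}x_i$ depends only on earlier signs. The probability of entering this branch does not depend on $c_{t'}$. Hence $c_{t'}$ is uniform given the branch, the earlier signs and $X_{\le t}$, and the mark has conditional mean zero.

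If $t\le0$, no shared state is reachable at step $h$. If $t\ge1$, the table applies, because the marks do not depend on the actions played on the spine. We have $z^\pm_{t,i}=y_{t,i}=\chi_tx_i$ wherever these are defined. This includes the birth of a coin, since $\chi_{b_i}\chi_{2i}=c_{b_i}$. We also have $w^j_{t,i}=-j\chi_tx_i=-y_{t+1,i}(c,j)$ and $Bx=0$. All residuals in the table vanish.

*Case 2: $X_t$ is off the spine.* The trajectory is in the sink at step $t+k$, unless $X_t$ is the first pair of a write branch $(t-1,i,j)$ with $t-1<T$. In that case, with answer $a$, it reaches $\mathsf D(i,ja)$ through $\mathsf Q$ and $\mathsf D(i,-ja)$ through $\mathsf R$, each with probability $\sigma\alpha$. Otherwise it is in the sink. The two marks cancel.

Lemma A.2 now gives $\Delta=0$. ∎

**Lemma A.4.** *Every policy defines a play $x$, with $x_i=\chi_{2i}$ for $i\in C$, such that*
$$
\sum_i\|\chi_Tz_{T,i}-x_i\|\le\frac{\mathrm e\,J}{2\alpha\eta},\qquad\mathbb E\|Bx\|_1\le\frac{\mathrm e\,J}{2\alpha^2\eta}.
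$$

*Proof.* For $i\notin C$, put $x_i=\chi_{b_i}z_{b_i,i}$. The variables $x_1,\dots,x_{i-1}$ depend only on $c_1,\dots,c_{2i-1}$, and $\chi_{2i}$ is independent of these signs. So $x$ is a play.

Let $\kappa_i$ be the sum of the norms of all residuals $D,R,Q,F$ of variable $i$, and let $\kappa=\sum_i\kappa_i+\sum_l\|E_l\|$. For a fixed step $h$, the conditioning events used in the table and in (2) are disjoint and determined by $X_{\le h-k}$. For any such family of events $\Omega$,
$$\mathbb E|I_h(y)|\ge\sum_\Omega\mathbb P(\Omega)\,\big|\mathbb E[M_h\mathbf 1\{Y_h=y\}\mid\Omega]\big|.$$
Since $\mathbb P(\Omega_c)=(\sigma/2)^{t-1}$ and $\sigma^{T-1}\ge1/\mathrm e$, summing gives
$$J\ge\alpha\eta\kappa/\mathrm e.\tag{3}$$

For $b_i\le t<T$ and $j=c_{t+1}$, the definitions give the identity
$$
z_{t+1,i}-jz_{t,i}=\tfrac12D_{t+1,i}-\tfrac12R_{t,i}+Q^j_{t,i}+F^j_{t,i}.
$$
Multiply by $\chi_{t+1}$ and take norms. As $j$ is uniform and independent of $c_1,\dots,c_t$,
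$$
\|\chi_{t+1}z_{t+1,i}-\chi_tz_{t,i}\|\le\tfrac12\Big(\|D_{t+1,i}\|+\|R_{t,i}\|+\sum_{j=\pm1}\big(\|Q^j_{t,i}\|+\|F^j_{t,i}\|\big)\Big).
$$
At birth, $\|\chi_{b_i}z_{b_i,i}-x_i\|$ equals $\|D_{b_i,i}\|/2$ for a coin and zero otherwise. Telescoping gives $\|\chi_Tz_{T,i}-x_i\|\le\kappa_i/2$. Consequently,
$$
\mathbb E\|Bx\|_1\le\frac12\sum_l\|E_l\|+\sum_{l,i}|B_{li}|\frac{\kappa_i}2\le\frac\kappa{2\alpha}.
$$
Both claims follow from (3). ∎

### A.5 Proof of Theorem 3.2, Parts 2 and 3, and of Corollary 3.4

Apply the construction to the system of Lemma A.1, and put $g=(\alpha^2\eta/\mathrm e)^2$. This is at least an inverse polynomial in the size of the formula.

If the formula is true, then $\mathcal H_k^\star=U$ by Lemma A.3. If it is false, Lemma A.4 gives $J\ge2\alpha^2\eta/\mathrm e$ for every policy, so $\mathcal H_k^\star\le U-g$ by Lemma A.2. Approximating $\mathcal H_k^\star$ within $g/4$ therefore decides the formula.

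For part 2, choose a polynomially large $H$ with $H^\gamma\ge T$, so that $H\ge T+k(H)$.

For part 3, concatenate $R$ copies of horizon $T+k$. By Lemma D.2, the two cases are now separated by $Rg$. For a polynomially large $R$, this exceeds $4(R(T+k))^{1-\gamma}$.

For the corollary, take $k=2$. Let the opponent choose a shared shape $y$ and a sign $\nu$, and receive $\nu M_h\mathbf 1\{Y_h=y\}$. Its best payoff against $\pi$ is $\sum_h\mathbb E\max_{y\text{ shared}}|I_h(y)|$, which lies between $J/S$ and $J$. The value of the game is zero for a true formula and at least $2\alpha^2\eta/(\mathrm eS)$ for a false one. ∎

## B Proofs for Planning and Memory

### B.1 Proof of Theorem 3.2, Part 1

We run exponential weights at every history, as Even-Dar et al. (2009) do at every state, against a forecaster that plays a smoothed best response. Assume $\varepsilon\le1$. Take $G$ and $f^\pi$ from Lemma D.1, and set
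$$N=\lceil8H^2G^2\log(A)/\varepsilon^2\rceil,\qquad\lambda=\sqrt{8\log(A)/N}\,/\,G.$$
For $r=1,\dots,N$ and every history $u=(X_{\le h-1},s_h)$, define the following objects.

- $\pi^r(\cdot\mid u)$ is a dyadic distribution, with a fixed number of bits, within $\ell_1$-distance $\varepsilon/(16HG)$ of the law proportional to $\exp\big(\lambda\sum_{r'<r}\widetilde Q^{r'}(u,\cdot)\big)$.
- $Q^r(u,a)\in[0,G]$ is the expected total loss of $f^r=f^{\pi^r}$ on a trajectory that starts with $(u,a)$ and continues with $\pi^r$.
- $\widetilde Q^r(u,a)\in[0,G]$ is a rational approximation of $Q^r(u,a)$ within $\varepsilon/(32H)$.

All approximations use fixed deterministic procedures. For an optimal policy $\pi^\star$, telescoping gives
$$
L(\pi^\star,f^r)-L(\pi^r,f^r)=\sum_h\mathbb E_{\pi^\star}\big\langle\pi^\star(\cdot\mid u_h)-\pi^r(\cdot\mid u_h),\,Q^r(u_h,\cdot)\big\rangle.
$$
At each history, exponential weights with gains in $[0,G]$ has regret at most $G\sqrt{N\log(A)/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The two approximations add at most $\varepsilon/(8H)$ to each inner product. Averaging over $r$ and using Lemma D.1,
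$$
\mathcal H_k^\star\le\frac1N\sum_rL(\pi^\star,f^r)\le\frac1N\sum_rL(\pi^r,f^r)+\frac{3\varepsilon}8\le\max_r\mathcal H_k(\pi^r)+\frac{5\varepsilon}8.
$$
Evaluating each $\mathcal H_k(\pi^r)$ within $\varepsilon/8$ and keeping the best gives the required value and policy.

An entry of $\pi^r$ is computed by a bounded number of nested sums, over trajectories and earlier iterations, with calls to entries of $\pi^1,\dots,\pi^{r-1}$. Trajectory probabilities have a common denominator of polynomial length, so each level of this recursion uses polynomial space. The recursion has depth $N$, which proves the claim. ∎

If all tables are stored, the running time is polynomial in the input length, $1/\varepsilon$ and $(SA)^H$. The proof also allows an added terminal reward with values in $[0,G']$: include it in the loss and replace $G$ by $G+G'$.

### B.2 Proof of Theorem 4.1

By Lemma D.2, it suffices to treat $R=1$. Use the MDP of Appendix A.2 with $C=[n]$ and $B$ a single zero row, so that $\alpha=1/3$. This system is solvable, so the gap of a policy is $\Delta$.

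Suppose a policy with $K$ memory states has $\Delta<(125T)^{-2}$. Condition on staying on the spine through step $T$, and let $Z=Z_{T+1}$. The signs $u_i=\chi_T\chi_{2i}$, $i\in[n]$, are independent and uniform.

To guess $u_i$ from $Z$, draw $j$ uniformly and sample the policy's answer in write branch $(T,i,j)$. Entry into that branch is independent of $Z$ and the spine signs. Given the spine signs, the guess therefore has mean $z_{T,i}$, and its error probability is $\|z_{T,i}-u_i\|/2$. By Lemmas A.2 and A.4, the average of these probabilities over $i$ is at most
$$\frac{\mathrm e\sqrt\Delta}{2n\alpha\eta}=\frac{9\mathrm e}2T\sqrt\Delta<\frac1{10}.$$

We finish with the standard argument for random access codes (Ambainis et al., 2002). Let $h_2$ be the binary entropy, and measure mutual information in bits. Independence of the $u_i$, Fano's inequality and concavity of $h_2$ give
$$\log_2K\ge\sum_iI(Z;u_i)\ge n\big(1-h_2(1/10)\big)>n/2.\qquad∎$$

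### B.3 Proof of Theorem 4.2

Cut the episode into blocks of $m$ steps, the last possibly shorter. Let $b=b(h)$ be the first step of the block containing $h$, and define
$$\widetilde{\mathcal H}(\pi)=\sum_h\mathcal H(X_h\mid s_b,X_b,\dots,X_{h-k}).$$
For $h\ge b+k$, the term conditions on less than $X_{\le h-k}$. For $h<b+k$, it equals $\mathcal H(X_h\mid s_b)\ge\mathcal H(X_h)-\log S$, with no loss in the first block. Hence every policy satisfies
$$\mathcal H_k(\pi)\le\widetilde{\mathcal H}(\pi)+\frac{kH\log S}m\le\widetilde{\mathcal H}(\pi)+\frac{\beta H}2.$$

Call a policy *restarting* if it uses only fresh randomness and the history of the current block. It needs at most $(SA)^m$ memory states. Under such a policy, a block is independent of the earlier blocks given $s_b$, so $\mathcal H_k(\pi)\ge\widetilde{\mathcal H}(\pi)$.

Under any policy, the law of a block given $s_b$ is the law of some policy within that block. Thus $\widetilde{\mathcal H}$ is maximized by a restarting policy, given by the recursion
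$$V_b(s)=\max_\pi\big\{\mathcal H_k(\pi)+\mathbb E_\pi V_{b+m}(s_{b+m})\big\}.$$
Here $\pi$ ranges over the policies of the block started at $s$, and $V=0$ beyond the horizon.

Solve each of these problems to accuracy $\beta/8$ by Appendix B.1. By induction, with $j$ blocks remaining, the computed value is within $j\beta/8$ of $V_b$. The computed policy attains the computed value up to $2j\beta/8$. The total additional loss is less than $\beta H/2$. ∎

## C Proofs for Sample Complexity

### C.1 Proof of Theorem 5.1, Part 1

**One block.** Put $\theta=80\varepsilon/R\le1/2$. The states are $\pm1$ and $o_1,\dots,o_{S-2}$, with $s_1=o_1$. An action is a pair $(b,\nu)\in[A/2]\times\{\pm1\}$. The block has horizon $k+1$ and unknown signs $\omega_{v,b}$.

Let $u$ be the sign of the first action. With probability $1/2$ we have $s_2=u$, and otherwise $s_2$ is uniform among the $o_v$. The state then stays fixed until step $k$. In the transition from step $k$, the states $\pm1$ stay fixed. The pair $(o_v,(b,\nu))$ leads to $s'=\pm1$ with probability $(1+\theta\omega_{v,b}\nu s')/2$.

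Fix a policy and condition on $s_k\notin\{\pm1\}$. Let $\mu$ be the conditional law of the pair $(v,b)$ at step $k$. Let $\rho(v,b)$ be the conditional expectation of $u\nu_k$ times the indicator of this pair. Then $|\rho|\le\mu$, and neither depends on $\omega$.

Call a pair *wrong* if $\omega_{v,b}\,\rho(v,b)\ge0$. Let $W$ be the set of wrong pairs, and let $\phi$ be their fraction among all pairs. Without conditioning,
$$
\mathbb E[us_{k+1}]=\frac12+\frac\theta2\sum_{v,b}\omega_{v,b}\,\rho(v,b)\ge\frac{1-\theta}2+\frac\theta2\mu(W).
$$
Let $\psi(x)$ be the entropy of a sign with mean $x$. Its derivative $-\operatorname{artanh}x$ is at most $-1/4$ on $[1/4,1)$. The last term of $\mathcal H_k$ satisfies
$$\mathcal H(X_{k+1}\mid X_1)\le\log A+\psi\big(\mathbb E[us_{k+1}]\big).$$

Compare with the policy that acts uniformly, except that it uses $\nu_k=-\omega_{v,b}u$ at $o_v$. Its last term is $\log A+\psi((1-\theta)/2)$. It also maximizes every $\mathcal H(X_h)$ with $h\le k$. Indeed, no policy affects the probability of the event $s_h\in\{\pm1\}$, and under this policy $X_h$ is uniform on the reachable pairs given that event or its complement.

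The given policy loses at least $\mathrm{KL}(\mu,\mathrm{unif})/2$ at step $k$. By the Gibbs variational formula, its gap is at least
$$
\frac12\Big(\mathrm{KL}(\mu,\mathrm{unif})+\frac\theta4\mu(W)\Big)\ge-\frac12\log\big(1-\phi(1-\mathrm e^{-\theta/4})\big)\ge\frac{\theta\phi}{10}.
$$

**All blocks.** Concatenate $R$ blocks with separate signs, and spend any remaining steps in a fixed state. There are $d=R(S-2)A/2$ signs in total. By Lemma D.2, the gap is at least $R\theta\phi/10=8\varepsilon\phi$, where $\phi$ is now the overall fraction of wrong pairs. A PAC algorithm thus has $\mathbb E\phi\le1/8+\delta\le1/4$.

We apply Assouad's argument, and may assume $\mathbb E[\tau]<\infty$ in every instance. Let $\mathbb P_\omega$ be the law of the algorithm's observations and output, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. In these two MDPs, $\rho(i)$ is the same function of the output policy, because it involves only earlier transitions. Therefore
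$$\mathbb P_\omega(i\text{ wrong})+\mathbb P_{\omega^i}(i\text{ wrong})\ge1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i}).$$
Averaged over uniform $\omega$ and $i$, the total variation is at least $1/2$. By Pinsker's and Jensen's inequalities, the average KL divergence is also at least $1/2$.

Let $N_i$ count the observed transitions governed by coordinate $i$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^i})=\mathbb E_\omega[N_i]\,\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2\,\mathbb E_\omega[N_i].$$
Since $\sum_iN_i\le R\tau$, some $\omega$ satisfies
$$\mathbb E_\omega[\tau]\ge\frac{d}{6R\theta^2}\ge c\,\frac{R^2SA}{\varepsilon^2}.\qquad∎$$

### C.2 Proof of Theorem 5.1, Part 2

We use Theorem 3.3 of Jin et al. (2020). For any $\varepsilon'>0$, their procedure takes $\widetilde O(H^5S^3A/\varepsilon')$ episodes and returns a policy with visitation distributions $\mu_h$. With probability at least $1-\delta/2$, for every $(h,s)$ with $\max_\pi d^\pi_h(s)\ge\varepsilon'$,
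$$d^\pi_h(s,a)\le2SAH\,\mu_h(s,a)\quad\text{for all }\pi\text{ and }a.$$

Run this policy for $N$ episodes and let $\hat p$ be the empirical model. By Hoeffding's inequality, with probability at least $1-\delta/2$, the frequency of every transition $(h,s,a,s')$ is within $r=\sqrt{\log(4HS^2A/\delta)/(2N)}$ of its mean. The triangle inequality then gives
$$\mu_h(s,a)\,\|\hat p_h(s,a)-p_h(s,a)\|_1\le2Sr.$$
Let $\hat q^\pi$ be the trajectory law of $\pi$ under $\hat p$. Coupling the two trajectories step by step shows, for every policy, that
$$
\mathrm{TV}(q^\pi,\hat q^\pi)\le\frac12\sum_h\mathbb E_\pi\|\hat p_h(X_h)-p_h(X_h)\|_1\le2H^2S^3A^2r+HS\varepsilon'.
$$

Choose $\varepsilon'$ and $N=\widetilde O(\mathrm{poly}(S,A,H)/\varepsilon^2)$ so that each of the two terms is at most $\varepsilon/(8G)$. Evaluate the forecaster of Lemma D.1 for one model in the other. This shows that the two delayed entropies of any policy differ by at most $\varepsilon/4+G\cdot\mathrm{TV}\le\varepsilon/2$. A policy that is optimal for $\hat p$ is therefore $\varepsilon$-optimal for $p$. ∎

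## D Technical Lemmas

**Lemma D.1** (Smoothing). *Let $\varepsilon\le1$, $\zeta=\varepsilon/(8H)$ and $G=H\log(SA/\zeta)$. Define*
$$f_h^\pi(x\mid X_{\le h-k})=(1-\zeta)\,\mathbb P_\pi(X_h=x\mid X_{\le h-k})+\frac\zeta{SA},$$
*using the uniform law after histories of probability zero. The total loss of $f^\pi$ on any trajectory lies in $[0,G]$, and $L(\pi,f^\pi)\le\mathcal H_k(\pi)+\varepsilon/4$.*

*Proof.* The second summand bounds each forecast below by $\zeta/(SA)$, which gives the range. The first gives $L(\pi,f^\pi)\le\mathcal H_k(\pi)-H\log(1-\zeta)\le\mathcal H_k(\pi)+2H\zeta$. ∎

**Lemma D.2** (Concatenation). *Run several MDPs with a common action set one after another, moving deterministically to the next initial state. Then $\mathcal H_k^\star$ is the sum of their optimal values. A policy induces a policy in each part, with no more memory states, and its gap is at least the sum of their gaps.*

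*Proof.* Treat the earlier parts as private randomness or, for a policy with memory, as the source of the initial memory value. This defines the induced policies. Dropping the earlier parts from the conditioning can only increase each entropy. Hence $\mathcal H_k(\pi)$ is at most the sum of the values of the induced policies. Equality holds when the parts are played independently, which gives both claims. ∎
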